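\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\RB}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{Global Convergence under Bernstein Penalization:\\
A Short Proof Based on the Classical \L{}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the global convergence theorem of \citet{Zhang2015}: with a Bernstein penalty, the iterates of coordinate descent and of proximal alternating linearized minimization have finite length and converge to a critical point. We give one short proof for both algorithms. It applies the classical \L{}ojasiewicz inequality to one analytic function at one point, and uses no subdifferential calculus, nonsmooth Kurdyka-\L{}ojasiewicz theory or analysis of the limit set. The original argument relies on three hypotheses that its statement omits: a step size condition, bounded iterates and a subanalytic penalty. We need only weaker forms of them, and in regression we need no boundedness hypothesis. Examples show that the first two cannot be dropped in general. We remove the third for almost all data, but leave open whether it can be removed for all data.
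\end{abstract}

\section{Introduction}

Nonconvex penalties are a standard tool for variable selection, since they produce sparse estimates with less bias than the lasso \citep{FanLi2001}. The estimates are usually computed one coordinate at a time \citep{Mazumder2011}. \citet{Zhang2015} observed that many such penalties are Bernstein functions. That paper proposed a coordinate descent algorithm for regression, and a proximal alternating linearized minimization (PALM) algorithm for classification and robust regression. Its main theorem, the global convergence theorem in its Section~5, states that the iterates of either algorithm have finite length and converge to a critical point.

The proofs known to us follow the scheme of \citet{ABS2013} and \citet{BST2014}. One first obtains the Kurdyka-\L{}ojasiewicz (KL) property from the theorem of \citet{BDL2007} on nonsmooth subanalytic functions. One then constructs limiting subgradients and shows that the iterates stay where the KL inequality holds, either by induction or by making the inequality uniform over the limit set. Finally, one sums a recursion between consecutive steps. See \citet{Bento2025} for a recent account. This scheme needs an accumulation point, whose existence is not obvious when the penalty is bounded and there are more variables than observations \citep{Jiao2021}.

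We replace the scheme by a subsequence argument. Along a subsequence we may freeze the signs of the coefficients, and this removes the nonsmoothness. Our contributions are as follows.
\begin{itemize}
\item We deduce a gradient inequality along the iterates directly from the classical inequality for analytic functions. The same lines handle coefficients that might escape to infinity, so boundedness of the iterates becomes a conclusion.
\item We treat the two algorithms as one update, and bound each step by an integral between two consecutive objective values. No recursion between steps appears.
\item We make the hypotheses explicit. The theorem as printed in \citet{Zhang2015} is false for PALM. Our version covers every case in which the original argument is valid, and further cases in which it is not.
\end{itemize}

Several ingredients are borrowed. The descent estimates are those of \citet{Mazumder2011}, \citet{BST2014} and \citet{Zhang2015}. The closest precedent for using only the gradient on the support is \citet{Zeng2016}, who first show that the support stabilizes when the thresholding operator has a jump. We do not need it to stabilize. Arguing piece by piece is familiar from \citet{BDLS2007} and \citet{LiPong2018}, and power substitutions from the Hadamard parametrization \citep{Ouyang2024}. Working modulo the null space of the design is standard for convex problems \citep{LuoTseng1992}. The integral comparison is \L{}ojasiewicz's, in the discrete form of \citet{Absil2005}. We have not seen our treatment of escaping coefficients elsewhere.

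Section~\ref{sec:prel} fixes notation, Section~\ref{sec:bern} discusses the penalties, and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:conv} states the theorem and examines its hypotheses, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendices.

\section{Preliminaries}
\label{sec:prel}

Let $\X$ be an $n\times p$ design matrix with columns $\ba_1,\dots,\ba_p$, and let $\by$ be the response vector. For fixed $\lambda,\alpha>0$ and a penalty $\Phi$, the objective is
\[
F(\bb)=L(\bb)+\sum_{j=1}^p\phi(|b_j|),\qquad L(\bb)=\ell(\X\bb),\qquad \phi(s)=\lambda\Phi(\alpha s).
\]
Here $\ell(\bz)=\sum_{i}\ell_i(z_i)$, where $\ell_i(z)$ is the least squares loss $\frac12(y_i-z)^2$, the logistic loss $\log(1+e^{-y_iz})$, or the Huber loss $\int_0^{|y_i-z|}\min(s,\delta)\,ds$ with $\delta>0$.

In each case $\ell\ge0$ and $\nabla\ell$ is Lipschitz. We write $\Lambda$ for a Lipschitz constant of $\nabla L$. Moreover, $\RB^n$ is a finite union of \emph{pieces}, on each of which $\ell$ and $\nabla\ell$ agree with a real analytic function on $\RB^n$ and its gradient. The first two losses have one piece and the Huber loss has $3^n$.

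The \emph{support gradient} $\bg(\bb)$ consists of the ordinary partial derivatives of $F$ in the nonzero coordinates:
\[
g_j(\bb)=\begin{cases}\partial_jL(\bb)+\sgn(b_j)\,\phi'(|b_j|)&\text{if } b_j\ne0,\\ 0&\text{if } b_j=0.\end{cases}
\]
We call $\bb^*$ \emph{critical} if $F(\bb)\ge F(\bb^*)-o(\|\bb-\bb^*\|)$ as $\bb\to\bb^*$. This says that zero is a Fr\'echet subgradient at $\bb^*$. It is then also a limiting subgradient, which is what \citet{Zhang2015} requires.

We use the following classical fact about analytic functions.

\begin{theorem}[\citealp{Loj1963}]\label{thm:loj}
Let $G$ be real analytic near $\bar\bv\in\RB^p$, with $G(\bar\bv)=0$. Then there is $\theta_0\in(0,1)$ such that $|G(\bv)|^{\theta_0}\le\|\nabla G(\bv)\|$ for all $\bv$ near $\bar\bv$.
\end{theorem}

The multiplicative constant that often appears here has been absorbed by increasing $\theta_0$. Theorem~\ref{thm:loj} is the smooth special case of the result on which the earlier proofs rest.

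\section{Bernstein Penalty Functions}
\label{sec:bern}

Throughout, $\Phi$ is a nonzero Bernstein function, continuous on $[0,\infty)$, with $\Phi(0)=0$ and $\Phi'(\infty)=0$. Equivalently \citep{SSV2010},
\begin{equation}\label{eq:levy}
\phi(s)=\int_0^\infty(1-e^{-su})\,\mu(du)
\end{equation}
for a nonzero measure $\mu$ on $(0,\infty)$ with $\int\min(1,u)\,\mu(du)<\infty$.

\subsection{Properties}

By \eqref{eq:levy}, $\phi$ is analytic on $(0,\infty)$, $\phi'$ is positive, and $\phi''$ is negative and increasing. The maximum concavity of $\phi$ is therefore $\zeta=-\phi''(0+)\in(0,\infty]$. At infinity we need one property.

\begin{lemma}\label{lem:tail}
If $\phi$ is bounded, there is a constant $K$ such that $\phi'(s)\le K\,[\phi(\infty)-\phi(s)]$ for all $s\ge1$.
\end{lemma}

At the origin a Bernstein function need not be analytic, which motivates the next definition.

\begin{definition}
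$\Phi$ is of \emph{Puiseux type} if, for some integer $m\ge1$, the function $v\mapsto\Phi(v^m)$ on $[0,\infty)$ extends analytically to a neighborhood of $0$.
\end{definition}

The proof in \citet{Zhang2015} takes $\Phi(|b|)$ to be subanalytic. Every such $\Phi$ is of Puiseux type, because a continuous subanalytic function of one variable has convergent one-sided Puiseux expansions \citep[for background see][]{BM1988}. We use this fact only to compare hypotheses.

\subsection{Examples}

The generalized Gamma family of \citet{Zhang2015} is of Puiseux type with $m=1$. It contains the four penalties featured there: $\sqrt{1+2s}-1$ (KEP), $\log(1+s)$ (LOG), $2s/(2+s)$ (LFR) and $1-e^{-s}$ (EXP). The last two are bounded, so with them $F$ is not coercive when $p>n$.

In contrast, $\Phi(s)=\int_0^\infty(1-e^{-su})e^{-\sqrt u}\,du$ is smooth on $[0,\infty)$ and has $|\Phi^{(k)}(0)|=2(2k+1)!$ for $k\ge1$. The Taylor series of $\Phi(v^m)$ then diverges for every $m$. Subanalyticity is thus an additional hypothesis, and does not follow from the Bernstein property.

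\section{Sparse Estimation Algorithms}
\label{sec:alg}

Let $L_j^{(t)}(u)=L(b_1^{(t+1)},\dots,b_{j-1}^{(t+1)},u,b_{j+1}^{(t)},\dots,b_p^{(t)})$, and let $l_j^{(t)}$ be a Lipschitz constant of its derivative. Starting from any $\bb^{(0)}$, sweep $t$ visits $j=1,\dots,p$ and takes $b_j^{(t+1)}$ to be any global minimizer of
\begin{equation}\label{eq:update}
Q_j^{(t)}(u)=(L_j^{(t)})'(b_j^{(t)})\,(u-b_j^{(t)})+\frac{\nu_j^{(t)}}{2}(u-b_j^{(t)})^2+\phi(|u|).
\end{equation}
We impose one condition on the parameters $\nu_j^{(t)}$, writing $x_+=\max(x,0)$.

\begin{description}
\item[Assumption A] There are $c,M>0$ such that, for all $j$ and $t$,
\[
0<\nu_j^{(t)}\le M\qquad\text{and}\qquad \nu_j^{(t)}+(\nu_j^{(t)}-\zeta)_+\ge l_j^{(t)}+c.
\]
\end{description}

\subsection{Coordinate Descent for Regression}

For each pair of tuning parameters, Algorithm~1 of \citet{Zhang2015} minimizes $F$ exactly along each coordinate, with the least squares loss and $\|\ba_j\|=1$. This is \eqref{eq:update} with $\nu_j^{(t)}=l_j^{(t)}=1$. Assumption~2 of that paper requires $\zeta$ to be less than a modulus of strong convexity of $L_j^{(t)}$, so $\zeta<1$. Hence Assumption~A holds with $c=1-\zeta$.

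\subsection{PALM for Classification and Robust Regression}

Algorithm~2 of \citet{Zhang2015} is \eqref{eq:update} with the logistic or Huber loss. Assumption~1 of that paper asks only that $\nu_j^{(t)}$ lie between two positive constants. The proof, however, quotes its descent estimate from \citet{BST2014}, whose hypotheses give $\nu_j^{(t)}\ge l_j^{(t)}+c$ for some $c>0$. Together these conditions imply Assumption~A.

\section{Convergence Analysis}
\label{sec:conv}

We now state the remaining two assumptions. They are weaker forms of the boundedness and subanalyticity used by \citet{Zhang2015}.

\begin{description}
\item[Assumption B] The fitted values $\X\bb^{(t)}$ are bounded.
\item[Assumption C] Either $\Phi$ is of Puiseux type, or the nonzero entries of the iterates are bounded away from zero.
\end{description}

The analysis has three steps. We first bound the step and the support gradient by the decrease of the objective. We then bound the remaining decrease by the support gradient. Combining the two bounds gives the theorem.

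\begin{lemma}[Descent]\label{lem:descent}
Under Assumption~A, $\Delta_t=F(\bb^{(t)})-F(\bb^{(t+1)})$ is nonnegative, and there is a constant $C$ such that
\[
\|\bb^{(t+1)}-\bb^{(t)}\|+\|\bg(\bb^{(t+1)})\|\le C\sqrt{\Delta_t}\qquad\text{for all } t.
\]
\end{lemma}

Since $F\ge0$, the values $F(\bb^{(t)})$ decrease to a limit $F_*$. We put $e_t=F(\bb^{(t)})-F_*$.

\begin{lemma}[Gradient inequality]\label{lem:grad}
Under Assumptions~A--C, there is $\theta\in[\frac12,1)$ such that $e_t^{\theta}\le\|\bg(\bb^{(t)})\|$ for all large $t$.
\end{lemma}

\begin{theorem}[Global convergence]\label{thm:main}
Let $\Phi$ be a nonzero Bernstein function with $\Phi(0)=0$ and $\Phi'(\infty)=0$, and let $\{\bb^{(t)}\}$ be produced by \eqref{eq:update}, in particular by coordinate descent or PALM. Under Assumptions~A--C:
\begin{enumerate}
\item[\emph{(i)}] $\sum_{t=0}^\infty\|\bb^{(t+1)}-\bb^{(t)}\|<\infty$;
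\item[\emph{(ii)}] $\bb^{(t)}$ converges to a critical point of $F$.
\end{enumerate}
\end{theorem}

\paragraph{Remark 1} Assumption~A cannot be replaced by upper and lower bounds on $\nu_j^{(t)}$ alone. Take the logistic loss with $\X=(1,1)^T$ and $\by=(1,-1)^T$, so that $L'(b)=\tanh(b/2)$. Let $\phi(s)=\frac1{10}\log(1+s)$, and use the constant parameter $\nu=\frac12(\tanh\frac12-\frac1{20})$. Since $\nu>\frac1{10}=\zeta$, the function \eqref{eq:update} is strictly convex. When $b^{(t)}=\pm1$, its derivative vanishes at $\mp1$. Thus $b^{(t)}=(-1)^t$ is a run of PALM that satisfies the printed hypotheses of \citet{Zhang2015} and does not converge.

\paragraph{Remark 2} Assumption~B is necessary for conclusion (i). It follows from $F(\bb^{(t)})\le F(\bb^{(0)})$ for the least squares and Huber losses, and for every loss when $\Phi$ is unbounded. In the remaining case it can fail. Take $L(b)=\log(1+e^{-b})$, $\phi(s)=\frac14(1-e^{-s})$ and $\nu=1$, so that Assumptions~A and~C hold. Then $F'(b)<0$ for $b\ne0$, and the limiting subdifferential at $0$ is $[-\frac34,-\frac14]$. This $F$ has no critical point at all.

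\paragraph{Remark 3} The proof also applies to the MCP and SCAD penalties. They are nondecreasing, $C^1$ and piecewise quadratic on $[0,\infty)$, and both sides of the inequality in Lemma~\ref{lem:tail} vanish for large $s$. In the proof of Lemma~\ref{lem:grad} one takes $m=1$ and also freezes the polynomial piece containing each $|b_j|$. With $\zeta$ denoting the maximum concavity, nothing else changes. This removes the assumption of an accumulation point from the convergence theorem of \citet{Jiao2021}, who asked whether that is possible.

\medskip
Finally, we show that for an \emph{arbitrary} Bernstein function, Assumption~C holds for almost all data.

\begin{proposition}\label{pro:generic}
Under Assumption~A, the nonzero entries of the iterates are bounded away from zero in each of the following cases:
\begin{enumerate}
\item[\emph{(a)}] $\zeta>M$, and in particular $\Phi''(0+)=-\infty$;
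\item[\emph{(b)}] the loss is least squares, and $\by$ lies outside a Lebesgue null set that depends only on $\X$ and $\phi$;
\item[\emph{(c)}] the iterates are bounded, and $\X$ lies outside a Lebesgue null set that depends only on $\ell$ and $\phi$.
\end{enumerate}
\end{proposition}

Part (a) is the jump phenomenon used by \citet{Zeng2016}. Parts (b) and (c) are dimension counts of a kind familiar for the lasso \citep{TT2012}.

For coordinate descent, the theorem of \citet{Zhang2015} therefore holds exactly as printed, for all data, whenever $\Phi$ is of Puiseux type. For every other Bernstein function it holds with probability one under the Gaussian regression model of that paper, for each design and simultaneously for all starting points.

\section{Conclusion}
\label{sec:concl}

We have derived the global convergence of both algorithms from a one-dimensional descent estimate, a subsequence argument and an integral. The classical \L{}ojasiewicz inequality takes the place of the nonsmooth KL theory. The proof also covers LFR and EXP regression with $p>n$, where the coercivity invoked in the original argument fails.

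One case of the printed statement is neither proved nor refuted here. It is the case in which $\Phi$ is not of Puiseux type and nonzero entries of the iterates accumulate at zero. The original argument does not reach it either. For least squares, and for bounded runs with any of the three losses, Proposition~\ref{pro:generic} confines it to a null set of data.

\appendix

\section{A Result on Bernstein Functions}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
By \eqref{eq:levy}, $R(s)=\phi(\infty)-\phi(s)=\int e^{-su}\mu(du)>0$. The Cauchy-Schwarz inequality gives $(R')^2\le RR''$, so $\phi'/R=-R'/R$ is nonincreasing. Take $K=\phi'(1)/R(1)$.
\end{proof}

\section{The Proofs}

The first three subsections prove Theorem~\ref{thm:main}. The last is not needed for that purpose.

\subsection{The Proof of Lemma~\ref{lem:descent}}

Fix $j$ and $t$, drop these indices from $Q$, $\nu$ and $l$, and put $d=b_j^{(t+1)}-b_j^{(t)}$. If $\zeta<\infty$, then $\phi(|u|)+\zeta u^2/2$ is a nondecreasing convex function of $|u|$, and hence convex in $u$. So $Q$ is strongly convex with modulus $\nu-\zeta$ when $\nu>\zeta$. In all cases, minimality gives
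\[
Q(b_j^{(t)})-Q(b_j^{(t+1)})\ge\tfrac12(\nu-\zeta)_+d^2 .
\]
The update changes $L$ by at most $(L_j^{(t)})'(b_j^{(t)})\,d+\frac12ld^2$. It therefore lowers $F$ by at least
\[
Q(b_j^{(t)})-Q(b_j^{(t+1)})+\tfrac12(\nu-l)d^2\ge\tfrac12cd^2 .
\]
Summing over $j$ yields $\Delta_t\ge\frac c2\|\bb^{(t+1)}-\bb^{(t)}\|^2$. If $b_j^{(t+1)}\ne0$, then $Q'(b_j^{(t+1)})=0$, and so
\[
|g_j(\bb^{(t+1)})|=\big|\partial_jL(\bb^{(t+1)})-(L_j^{(t)})'(b_j^{(t)})-\nu d\big|\le(\Lambda+M)\|\bb^{(t+1)}-\bb^{(t)}\| .
\]
The other entries of $\bg(\bb^{(t+1)})$ are zero, and the lemma follows. \qed

\subsection{The Proof of Lemma~\ref{lem:grad}}

Suppose that no $\theta$ works. Then there are times $t_2<t_3<\cdots$ such that $\bb^k=\bb^{(t_k)}$ satisfies
\begin{equation}\label{eq:bad}
\|\bg(\bb^k)\|<e_{t_k}^{\,1-1/k}.
\end{equation}
In particular $e_{t_k}>0$. Restrict $k$ to a subsequence along which each sign $\sigma_j=\sgn(b_j^k)\in\{0,\pm1\}$ is constant, each $|b_j^k|$ converges in $[0,\infty]$, and $\X\bb^k$ stays in one piece of $\ell$. Let $\tilde\ell$ be the analytic function of that piece, and let $T=\{j:|b_j^k|\to\infty\}$. If $T$ is nonempty, then $\phi$ is bounded, because $\phi(|b_j^k|)\le F(\bb^{(0)})$.

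Let $m$ be the integer in the definition of Puiseux type, or $m=1$ in the second case of Assumption~C. Define
\[
G(\bv)=\tilde\ell\Big(\sum_{j\notin T}\sigma_jv_j^m\ba_j+\sum_{j\in T}v_j\ba_j\Big)
+\sum_{j\notin T,\ \sigma_j\ne0}\phi(v_j^m)+\sum_{j\in T}\phi(\infty)-F_* .
\]
Put $v_j^k=|b_j^k|^{1/m}$ for $j\notin T$, and let $(v_j^k)_{j\in T}$ be the least-norm solution of
\[
\sum_{j\in T}v_j^k\ba_j=\sum_{j\in T}b_j^k\ba_j .
\]
The right side equals $\X\bb^k-\sum_{j\notin T}b_j^k\ba_j$, which is bounded by Assumption~B, and the least-norm solution depends linearly on it. Hence $\bv^k$ is bounded, and we may assume $\bv^k\to\bar\bv$. By Assumption~C, $G$ extends analytically to a neighborhood of $\bar\bv$.

At $\bv^k$ the argument of $\tilde\ell$ is $\X\bb^k$. Therefore
\[
\varepsilon_k:=G(\bv^k)=e_{t_k}+\rho_k,\qquad\text{where }\ \rho_k=\sum_{j\in T}\big[\phi(\infty)-\phi(|b_j^k|)\big]\ge0 .
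\]
Thus $0<\varepsilon_k\to0$ and $G(\bar\bv)=0$. By the chain rule,
\[
\partial_jG(\bv^k)=\begin{cases}\sigma_j\,m\,(v_j^k)^{m-1}g_j(\bb^k)&\text{if } j\notin T,\\
g_j(\bb^k)-\sigma_j\phi'(|b_j^k|)&\text{if } j\in T.\end{cases}
\]
Apply Theorem~\ref{thm:loj}, Lemma~\ref{lem:tail} and \eqref{eq:bad} in turn. For a constant $C'$ and all large $k$,
\[
\varepsilon_k^{\theta_0}\le\|\nabla G(\bv^k)\|\le C'\big(\|\bg(\bb^k)\|+\rho_k\big)\le2C'\varepsilon_k^{1-1/k}.
\]
This is impossible, since $\varepsilon_k\to0$ and $\theta_0<1$. \qed

\subsection{The Proof of Theorem~\ref{thm:main}}

Let $t$ be so large that $\Delta_t\le1$ and Lemma~\ref{lem:grad} applies. Since $e_t=e_{t+1}+\Delta_t$ and $\frac12\le\theta<1$, Lemmas~\ref{lem:grad} and~\ref{lem:descent} give
\[
e_t^\theta\le e_{t+1}^\theta+\Delta_t^\theta\le(C+1)\sqrt{\Delta_t}.
\]
If $\Delta_t>0$, it follows that
\[
\sqrt{\Delta_t}\le(C+1)\,\frac{\Delta_t}{e_t^{\theta}}\le(C+1)\int_{e_{t+1}}^{e_t}s^{-\theta}\,ds .
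\]
These integrals sum to at most $\int_0^{e_0}s^{-\theta}ds<\infty$. Lemma~\ref{lem:descent} now gives (i), and so $\bb^{(t)}$ converges to some $\bb^*$.

For (ii), fix $\bb\in\RB^p$ and let $t\to\infty$ in $Q_j^{(t)}(b_j^{(t+1)})\le Q_j^{(t)}(b_j)$. Since $0<\nu_j^{(t)}\le M$, we obtain
\[
\phi(|b_j^*|)\le\partial_jL(\bb^*)(b_j-b_j^*)+\tfrac M2(b_j-b_j^*)^2+\phi(|b_j|).
\]
Sum over $j$ and use $\nabla L(\bb^*)^T(\bb-\bb^*)\le L(\bb)-L(\bb^*)+\frac\Lambda2\|\bb-\bb^*\|^2$. The result is $F(\bb)\ge F(\bb^*)-\frac{M+\Lambda}2\|\bb-\bb^*\|^2$, so $\bb^*$ is critical. \qed

\subsection{The Proof of Proposition~\ref{pro:generic}}

(a) At a nonzero minimizer $u$ of \eqref{eq:update} the second derivative is nonnegative, so $-\phi''(|u|)\le M$. If $\zeta>M$, this excludes all sufficiently small $|u|$.

For (b) and (c), suppose the conclusion fails. Then $0\ne b_i^{(t)}\to0$ along a subsequence, for some $i$. In both cases $\X\bb^{(t)}$ is bounded. Passing to a further subsequence, we may assume that the signs $\sigma_j$ are constant, $|b_j^{(t)}|\to s_j\in[0,\infty]$, and $\X\bb^{(t)}\to\bz$. Put $\br=-\nabla\ell(\bz)$, $B=\{j:0<s_j<\infty\}$ and $T=\{j:s_j=\infty\}$. By Lemma~\ref{lem:descent}, $\bg(\bb^{(t)})\to\mathbf 0$. Hence $\phi'(0+)$ is finite, and
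\begin{equation}\label{eq:kkt}
\sigma_j\ba_j^T\br=\phi'(s_j)\ \ (j\in B),\qquad \ba_j^T\br=0\ \ (j\in T),\qquad \sigma_i\ba_i^T\br=\phi'(0+)>0 .
\end{equation}
There are finitely many choices of $i$, $B$, $T$ and the signs. It suffices to show that each choice confines the data to a null set.

(b) Here $\br=\by-\bz$. Let $V$ be the span of $\{\ba_j:j\in T\}$. The vector $\bw=\bz-\sum_{j\in B}\sigma_js_j\ba_j$ is the limit of $\sum_{j\in T}b_j^{(t)}\ba_j$, so it lies in $V$. Since $\phi''<0$, the function $\phi'$ has a smooth inverse $\psi$, and \eqref{eq:kkt} gives
\[
\by=\br+\bw+\sum_{j\in B}\sigma_j\,\psi(\sigma_j\ba_j^T\br)\,\ba_j .
\]
By \eqref{eq:kkt}, $\br$ lies in a fixed affine subspace $H$ of $V^\perp$ that does not contain the origin. Thus $\dim(H\times V)\le n-1$, and $\by$ lies in the image of an open subset of $H\times V$ under a smooth map. This image is a null set.

(c) Here $T$ is empty. Let $\bU$ be the matrix with columns $\bu_j=\sigma_js_j\ba_j$ for $j\in B$ and $\bu_j=\ba_j$ otherwise. Then $\br=\br(\bU)=-\nabla\ell(\sum_{j\in B}\bu_j)$ is a Lipschitz function of $\bU$ that does not involve $\bu_i$. By Fubini's theorem, the equation $\sigma_i\bu_i^T\br(\bU)=\phi'(0+)$ confines $\bU$ to a null subset of $\RB^{n\times p}$.

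For $j\in B$, \eqref{eq:kkt} gives $h(s_j)=\bu_j^T\br(\bU)$, where $h(s)=s\phi'(s)$. The function $h$ is positive and analytic on $(0,\infty)$. It is not constant, because $\phi'$ is integrable at $0$. Hence $(0,\infty)$ splits into countably many single points and open intervals on which $h$ has a smooth inverse. Once we specify which of these contains each $s_j$, the numbers $s_j$, and therefore $\X$, are locally Lipschitz functions of $\bU$ on an open set. Locally Lipschitz maps from open subsets of $\RB^{n\times p}$ to $\RB^{n\times p}$ preserve null sets. So $\X$ lies in a countable union of null sets. \qed

\end{document}
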